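# Semilocal optimality tests and finite termination for degenerate polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a polynomial program of degree $d\ge2$ with $n$ bounded variables and $r$ equations. We prove that the semidefinite moment relaxation of its Karush–John equations, of the fixed order $(n+r+4)(d+2)$, is exact on all sufficiently narrow boxes around any Kuhn–Tucker point that satisfies the linear independence constraint qualification. No second-order condition is required, strict complementarity may fail, and the point need not be isolated. If the qualification holds at the global minimizers, branch and bound with exactly solved relaxations therefore verifies any of them in finitely many steps. After a reformulation, order $O(nd\log d)$ achieves this without a constraint qualification. An order linear in $n$ is necessary, and the subdivision cannot be omitted. We also obtain a linear bound for the order at which Lasserre's hierarchy is exact when the equations have finitely many complex solutions.

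**Keywords:** global optimization, degenerate minimizer, finite termination, branch and bound, moment relaxation, multiplier ideal

**2020 MSC Classification:** primary 90C26, secondary 90C23, 14F18

We study feasible programs

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & u\le x\le v,\quad F(x)=0,\end{array}\tag{1}$$

with finite bounds $u<v$ in $\mathbb R^n$. The objective $f$ and the $r\ge0$ components of $F$ are real polynomials of degree at most $d$, where $d\ge2$. Polynomial inequalities are covered by bounded slack variables. The optimal value is denoted by $f^*$.

Neumaier [17] gave a *semilocal* optimality condition for (1): a test on a prescribed box that is certain to succeed once the box around a strong local minimizer is narrow enough. Its purpose is to make branch and bound finite, and he claims this for nondegenerate problems only. The later exclusion regions of Schichl, Markót & Neumaier [21] also rely on nonsingularity. Yet the accumulation of undecided boxes (Du & Kearfott [4]) is worst when the reduced Hessian is singular or the minimizers form a continuum. Finite branching schemes that tolerate such degeneracy are known for special classes, such as quadratic programs (Burer & Vandenbussche [2]).

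We show that for polynomial data there is a convex test, of a size depending only on $n$, $r$ and $d$, whose semilocal guarantee survives all second-order degeneracies. The result concerns exactly solved semidefinite programs whose size is exponential in $n$. We give no bound for the number of boxes.

Boxes are closed and may have edges of length zero. The *width* of a box is the length of its longest edge. We write $|\cdot|$ for the Euclidean norm, $\mathcal P_j$ for the complex polynomials of degree at most $j$, and $\bar p$ for $p$ with conjugated coefficients. A product of two spaces of polynomials means the span of the products of their elements.

Section 1 describes the test and reduces the main result, Theorem 1.1, to an algebraic proposition. That proposition is proved in Section 2. Section 3 derives finite termination, and Section 4 examines which hypotheses are needed.

## 1 A semilocal test without second-order conditions

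For a multiplier vector $m=(\kappa,z)\in\mathbb R\times\mathbb R^r$, put

$$y(x,m):=\kappa\nabla f(x)-F'(x)^Tz.$$

By the Karush–John conditions ([17], Theorem 1.1), every global minimizer $x$ has a multiplier with $\kappa\ge0$ such that

$$F(x)=0,\qquad (x_i-u_i)(v_i-x_i)\,y_i(x,m)=0\quad(1\le i\le n),\qquad |m|^2-1=0.\tag{2}$$

These are equations of degree at most $d+2$ in the $N=n+r+1$ variables $w=(x,m)$.

We relax them in the manner of Lasserre [11]. A *moment functional of order $k$* for real polynomial equations $g_i(w)=0$ is a linear functional $L$ on the real polynomials of degree at most $2k$ with

$$L(1)=1,\qquad L(p^2)\ge0,\qquad L(g_ip)=0.\tag{3}$$

Here and in (4), $p$ ranges over the real polynomials for which the argument of $L$ has degree at most $2k$. For a box $B=[a,b]\subseteq[u,v]$, let $\mathcal L_k(B)$ consist of the moment functionals of order $k$ for (2) that also satisfy

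$$L(\kappa p^2)\ge0,\qquad L\big((x_i-a_i)(b_i-x_i)p^2\big)\ge0\quad(1\le i\le n).\tag{4}$$

For $2k\ge d$ we obtain the semidefinite program

$$\ell_k(B):=\inf\{L(f)\mid L\in\mathcal L_k(B)\},\tag{5}$$

with $\inf\emptyset=\infty$. Note that (2) always refers to the original bounds, and that only $x$ is confined to $B$.

If $B$ contains a global minimizer, evaluation at this point and its multiplier belongs to $\mathcal L_k(B)$. Hence

$$\ell_k(B)\le f^*\quad\text{if $B$ contains a global minimizer.}\tag{6}$$

A feasible point $\hat x$ is therefore globally optimal whenever $[u,v]$ is covered by boxes with $\ell_k(B)\ge f(\hat x)$. This sufficient condition needs no hypotheses. The question is whether it can be met near the minimizers.

As in [17], the *constraint qualification* at $\hat x$ is

$$\operatorname{rk}F'(\hat x)_{\bullet K}=r,\qquad K=\{i\mid u_i<\hat x_i<v_i\},\tag{7}$$

where the subscript selects the columns indexed by $K$. It is void for $r=0$.

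**1.1. Theorem. (Exactness on narrow boxes)**
*Let $\hat x$ be a Kuhn–Tucker point of* (1) *satisfying* (7)*, and let*

$$k\ge(n+r+4)(d+2).\tag{8}$$

*Then $\hat x$ has a neighborhood $U$ such that, for every box $B\subseteq U\cap[u,v]$,*

$$L(f)=f(\hat x)\quad\text{for all }L\in\mathcal L_k(B).$$

*In particular, $\ell_k(B)\ge f(\hat x)$, with equality if $\hat x\in B$.*

The substance of the theorem lies in the following statement about arbitrary polynomial equations.

**1.2. Proposition. (Nullstellensatz for moment functionals)**
*Let $g_1,g_2,\dots$ be finitely many real polynomials in $N$ variables, not all zero, of degree at most $\delta$. Let $V\subseteq\mathbb C^N$ be their common zero set, and put $e=(N+1)\delta$. Let $h$ be a real polynomial of degree at most $d$, and let $L$ be a moment functional of order $k\ge e+d+2$.*

*(i) If $h$ vanishes on $V$, then $L(h^2)=0$.*

*(ii) For each $\hat w\in\mathbb R^N$ there is an $\eta>0$, depending only on $\hat w$, $\delta$ and the $g_i$, with the following property. If $h$ vanishes on the irreducible components of $V$ through $\hat w$, and*

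$$L(|w-\hat w|^2\sigma)\le\eta L(\sigma)\tag{9}$$

*for all sums of squares $\sigma$ of degree at most $2(e+d)$ with $L(\sigma)>0$, then $L(h^2)=0$.*

We extend moment functionals to complex polynomials by linearity and write

$$\langle p,q\rangle:=L(p\bar q),\qquad \|p\|:=\langle p,p\rangle^{1/2}\qquad(p,q\in\mathcal P_k).$$

This form is positive semidefinite. We call $p$ *null* if $\|p\|=0$. By the Cauchy–Schwarz inequality, the null polynomials form a subspace orthogonal to all of $\mathcal P_k$. In particular, $L(h^2)=0$ implies $L(h)=0$.

**1.3. Lemma.** *Suppose that the boxes $B_j\subseteq[u,v]$ converge to a point $\hat x$, and that $L_j\in\mathcal L_k(B_j)$. Then a subsequence of the $L_j$ converges to some $L\in\mathcal L_k([\hat x,\hat x])$, and*

$$L(q(x,m))=L(q(\hat x,m))\quad\text{for all }q\in\mathcal P_{2k}.\tag{10}$$

*Proof.* Let $c_i$ and $\rho_i$ be the midpoint and radius of $[a_i,b_i]$. Then (4) says that $\|(x_i-c_i)p\|\le\rho_i\|p\|$ for $p\in\mathcal P_{k-1}$. The last equation of (2) gives $\|m_ip\|\le\|p\|$. By induction, the monomials of degree at most $k$ have seminorms bounded independently of $j$. Hence the $L_j$ are bounded and have a convergent subsequence. Conditions (3) and (4) pass to the limit.

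For the limit, $(x_i-\hat x_i)p$ is null for every $p\in\mathcal P_{k-1}$. Thus $L$ vanishes on $(x_i-\hat x_i)\mathcal P_{2k-1}$, which gives (10). $\square$

*Proof of Theorem 1.1.* Normalize the multiplier of $\hat x$ to a unit vector $\hat m=(\hat\kappa,\hat z)$ with $\hat\kappa>0$, and put $\hat w=(\hat x,\hat m)$. We apply Proposition 1.2(ii) to the system (2), with $\delta=d+2$ and $h=f-f(\hat x)$.

*Step 1: $h$ vanishes on the components through $\hat w$.* Let $Z$ be such a component. Since $Z$ is irreducible, for each $i$ one of $x_i-u_i$, $v_i-x_i$, $y_i$ vanishes on $Z$. On the smooth part of $Z$ we thus have $y_i\,\mathrm dx_i=0$ and $\mathrm dF=0$. Consequently

$$\kappa\,\mathrm df=\sum_iy_i\,\mathrm dx_i+z^T\mathrm dF=0.$$

The smooth part is connected and dense, and $\kappa$ does not vanish identically on it. So $f$ is constant on $Z$.

*Step 2: functionals of low order concentrate at $\hat w$.* We claim that for every $\eta>0$ there is a neighborhood $U$ of $\hat x$ with

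$$L(|w-\hat w|^2)\le\eta\quad\text{for }B\subseteq U\cap[u,v],\ L\in\mathcal L_{d+1}(B).\tag{11}$$

By Lemma 1.3, it suffices to show that $L(|m-\hat m|^2)=0$ for every $L\in\mathcal L_{d+1}([\hat x,\hat x])$ satisfying (10).

By (7), the linear forms $y_i(\hat x,\cdot)$ with $i\in K$ span all linear forms that vanish at $\hat m$. Put $\theta=\hat m^Tm$. Then (2) and (10) give

$$L\big((m-\theta\hat m)p\big)=0\quad\text{for every affine function }p\text{ of }m.$$

It follows that $L(\theta^2)=L(|m|^2)=1$, and

$$0\le L(\kappa|m-\hat m|^2)=2L(\kappa(1-\theta))=2\hat\kappa L(\theta-\theta^2)=2\hat\kappa(L(\theta)-1).$$

Hence $L(|m-\hat m|^2)=2-2L(\theta)\le0$, proving the claim.

*Step 3.* Take $\eta$ from Proposition 1.2(ii) and $U$ from (11). Let $B\subseteq U\cap[u,v]$ and $L\in\mathcal L_k(B)$. Condition (8) reads $k\ge e+2d+4$. So for each $\sigma$ admitted in (9), the functional $q\mapsto L(\sigma q)/L(\sigma)$ belongs to $\mathcal L_{d+1}(B)$. For this functional, (11) is exactly (9). We conclude that $L(h)=0$.

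If $\hat x\in B$, evaluation at $\hat w$ shows that $\mathcal L_k(B)$ is nonempty. $\square$

**1.4. Remarks.** (i) Without optimality equations, Lasserre's hierarchy converges finitely under the classical nondegeneracy conditions (Nie [19]). The idea of adding such equations to handle degenerate problems is due to Nie, Demmel & Sturmfels [20] and Demmel, Nie & Powers [3]. Step 1 is their argument.

(ii) Nie [18] proved that a relaxation of this kind is exact at some finite order, assuming nonsingular complex constraint varieties. The general explicit bounds known to us, those of Mai [16], rest on the effective Positivstellensatz of Lombardi, Perrucci & Roy [15], whose degree is a tower of five exponentials. These results concern the undivided feasible set and use products of the inequalities. Theorem 1.1 shows that on narrow boxes a linear order is enough.

(iii) The theorem concerns the value of (5). We do not assert that the dual sum of squares program attains its optimum.

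## 2 A Nullstellensatz of linear order

The obvious approach to Proposition 1.2(i) is to express a power of $h$ in terms of the $g_i$. In general this takes degree about $\delta^N$ (see Kollár [10]). We replace the single identity by a long chain of identities, each of low degree. Positivity of $L$ lets us pass from one to the next without any growth of the degree, so the length of the chain is irrelevant.

The chain consists of multiplier ideals. Part (i) below is the division theorem of Skoda in the form given by Ein & Lazarsfeld [5]. That the radical multiplies each multiplier ideal into the next was observed by Ein, Lazarsfeld, Smith & Varolin [6]. We refine their chain by the standard tie-breaking device of birational geometry, so that each step belongs to one irreducible set. This is what permits localization at $\hat w$.

**2.1. Proposition.** *Let $g_i$, $V$ and $e$ be as in Proposition 1.2. There are subspaces*

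$$\mathcal P_e=W_0\supseteq W_1\supseteq\dots\supseteq W_T$$

*and algebraic sets $Z_1,\dots,Z_T\subseteq V$, each irreducible or empty, with the following properties.*

*(i) $W_T\subseteq\sum_ig_i\mathcal P_{e-\delta}$.*

*(ii) If $h\in\mathcal P_l$ vanishes on $Z_j$, then $hW_{j-1}\subseteq\mathcal P_{l+1}W_j$.*

*(iii) If $\hat w\in\mathbb C^N\setminus Z_j$, then*

$$W_{j-1}\subseteq\mathcal P_1W_j+\sum_{i=1}^N(w_i-\hat w_i)W_{j-1}.$$

*Moreover, if $V$ is finite, every function on $V$ is the restriction of an element of $\mathcal P_e$.*

Besides Hironaka's principalization theorem, we use three results from Lazarsfeld [14]. Let $Y$ be a smooth complex projective variety with canonical divisor $K_Y$.

**(A)** (Kawamata–Viehweg; Theorem 9.1.18.) Let the integral divisor $D$ be numerically equivalent to $M+\Delta$. Suppose that the $\mathbb Q$-divisor $M$ is nef and big, and that $\Delta$ has simple normal crossing support and rational coefficients in $[0,1)$. Then $H^q(Y,\mathcal O_Y(K_Y+D))=0$ for $q>0$.

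**(B)** (Lemma 4.3.10.) Let $\mu:Y\to\mathbb P^N$ be a morphism and $\mathcal F$ a coherent sheaf on $Y$. If $\mathcal F\otimes\mu^*\mathcal O(l)$ has no higher cohomology for all large $l$, then $R^q\mu_*\mathcal F=0$ for $q>0$. In that case $\mathcal F\otimes\mu^*\mathcal O(l)$ and $(\mu_*\mathcal F)(l)$ have the same cohomology for every $l$.

**(C)** (Mumford; Theorem 1.8.3.) Let $\mathcal F$ be coherent on $\mathbb P^N$, with $H^q(\mathcal F(e-q))=0$ for $q>0$. Then $\mathcal F(e)$ is generated by its global sections, and their products with the forms of degree $l$ span $H^0(\mathcal F(e+l))$ for all $l\ge0$.

We also use the fact that a finite exact sequence of sheaves without higher cohomology remains exact on global sections.

*Proof of Proposition 2.1.* Using an extra variable $w_0$, identify $\mathcal P_l$ with the forms of degree $l$ on $X=\mathbb P^N$. Regard all $g_i$ as forms of degree $\delta$, and let $\mathfrak a$ be the ideal sheaf they generate.

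By principalization, there is a composition $\mu:Y\to X$ of blow-ups, with smooth centers lying over the zeros of $\mathfrak a$, such that

$$\mathfrak a\mathcal O_Y=\mathcal O_Y(-E),\qquad E=\sum_i\rho_iE_i,\quad\rho_i\ge1.$$

The prime divisors $E_i$ have simple normal crossings and include all exceptional divisors. Let $H$ be the pullback of the hyperplane class, which is nef and big. The $g_i$ induce generating sections of $R:=\delta H-E$, so $R$ is nef. The relative canonical divisor $K_{Y/X}\sim K_Y+(N+1)H$ is effective and exceptional, whence $\mu_*\mathcal O_Y(K_{Y/X})=\mathcal O_X$.

*The chain.* Since $\mu$ is a composition of blow-ups, $H$ minus a suitable small effective exceptional $\mathbb Q$-divisor is ample. Ampleness is an open condition, so we can choose rational $\alpha_i\in(0,1)$ such that

$$A:=H-\sum_i\alpha_iE_i$$

is ample. By avoiding finitely many hyperplanes in this choice, we also ensure that no two of the numbers $c\rho_i+\alpha_i$ are integers for the same $c\in[0,N+1]$.

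As $c$ grows from $0$ to $N+1$, the divisor

$$D(c):=\sum_i\lfloor c\rho_i+\alpha_i\rfloor E_i$$

therefore increases by one prime divisor at a time. Let its successive values be

$$0=D_0,\ D_1,\ \dots,\ D_T=(N+1)E,\qquad D_j=D_{j-1}+E_{i(j)}.$$

Define

$$\mathcal I_j:=\mu_*\mathcal O_Y(K_{Y/X}-D_j),\qquad W_j:=H^0(\mathcal I_j(e)),\qquad Z_j:=\mu(E_{i(j)})\cap\mathbb C^N.$$

The $\mathcal I_j$ are decreasing ideal sheaves with $\mathcal I_0=\mathcal O_X$. Each $Z_j$ lies in $V$ and is irreducible or empty.

*Vanishing.* Write $D_j=D(c)$ with rational $c\in[0,N+1]$. Then $(l+N+1)H-D_j=M+\Delta$, where $\Delta$ is the fractional part of $\sum_i(c\rho_i+\alpha_i)E_i$ and

$$M=(l+N-c\delta)H+cR+A.$$

For $l\ge e-N$, the divisor $M$ is ample. Thus (A) and (B) give

$$H^q(\mathcal I_j(l))=0\qquad(q>0,\ l\ge e-N).\tag{12}$$

Cohomology in degrees $q>N$ vanishes in any case. So (C) applies to $\mathcal I_j$, and

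$$H^0(\mathcal I_j(e+l))=\mathcal P_lW_j\qquad(l\ge0).\tag{13}$$

(i) Since $\dim Y=N$, there are $N+1$ linear combinations of the $g_i$ that have no common zero as sections of $R$. Their Koszul complex is exact. After twisting, its terms are direct sums of the line bundles

$$\mathcal O_Y\big(K_Y+(N+1)H+lR\big),\qquad0\le l\le N+1.$$

These have no higher cohomology by (A), so the last map is onto on global sections. For $l=N+1$, the space of sections is $W_T$. For $l=N$, it is a subspace of $\mathcal P_{e-\delta}$. This proves (i).

(ii) As a form of degree $l+1$, the polynomial $h$ is divisible by $w_0$. It therefore vanishes on all of $\mu(E_{i(j)})$, and its pullback vanishes on $E_{i(j)}$. Hence $hW_{j-1}\subseteq H^0(\mathcal I_j(e+l+1))$. Now use (13).

(iii) Put $\mathcal G=\mathcal I_{j-1}/\mathcal I_j$. Its support lies in $\mu(E_{i(j)})$ and so misses $\hat w$. The $N$ linear forms $w_i-\hat w_iw_0$ have $\hat w$ as their only common zero. Away from this point their Koszul complex is locally split exact, so its tensor product with $\mathcal G(e+1)$ is exact everywhere. The terms are direct sums of sheaves $\mathcal G(l)$ with $l\ge e+1-N$, which have no higher cohomology by (12). Consequently

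$$H^0(\mathcal G(e+1))=\sum_i(w_i-\hat w_iw_0)H^0(\mathcal G(e)).$$

Also by (12), $W_{j-1}$ maps onto $H^0(\mathcal G(e))$. Given $s\in W_{j-1}$, we can thus find $s_i\in W_{j-1}$ with

$$w_0s-\sum_i(w_i-\hat w_iw_0)s_i\in H^0(\mathcal I_j(e+1))=\mathcal P_1W_j.$$

Setting $w_0=1$ gives (iii).

Finally, let $V$ be finite. The sheaf $\mathcal I_T$ equals $\mathcal O_X$ off the zeros of $\mathfrak a$. By (C) and (i), it is contained in $\mathfrak a$. The points of $V$ are therefore isolated points of the support of $\mathcal O_X/\mathcal I_T$, and sections of $(\mathcal O_X/\mathcal I_T)(e)$ take arbitrary values there. By (12), every such section comes from $\mathcal P_e$. $\square$

The rules for null polynomials used next are familiar from Lasserre, Laurent & Rostalski [12].

*Proof of Proposition 1.2.* We show by descending induction on $j$ that

$$\text{every element of }hW_j\text{ is null.}\tag{14}$$

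Since $1\in W_0$, the case $j=0$ is the assertion. The case $j=T$ follows from Proposition 2.1(i) and (3). Assume now that (14) holds for some $j\ge1$.

*Case 1: $h$ vanishes on $Z_j$.* For $s\in W_{j-1}$, Proposition 2.1(ii) gives $hs=\sum_lq_lt_l$ with $q_l\in\mathcal P_{d+1}$ and $t_l\in W_j$. Since $h$ is real,

$$\|hs\|^2=\sum_lL(q_lt_l\,h\bar s)=\sum_l\langle ht_l,\bar q_ls\rangle=0.$$

The last step uses that $ht_l$ is null and $\deg(\bar q_ls)\le k$. In part (i), this case applies to every $j$.

*Case 2: $h$ does not vanish on $Z_j$.* An irreducible subset of $V$ containing $\hat w$ lies in a component through $\hat w$. So the hypothesis of part (ii) forces $\hat w\notin Z_j$.

Fix a basis $(s_a)$ of $W_{j-1}$. By Proposition 2.1(iii), there are constants $c_{aib}$ with

$$s_a-\sum_{i,b}c_{aib}(w_i-\hat w_i)s_b\in\mathcal P_1W_j.\tag{15}$$

If $t\in hW_j$ and $q\in\mathcal P_1$, then $\|qt\|^2=\langle t,q\bar qt\rangle=0$, because $e+d+2\le k$. Hence (15), multiplied by $h$, is null.

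Put $\sigma=\sum_ah^2s_a\bar s_a$, a real sum of squares of degree at most $2(e+d)$, and $C_j=\sum_{a,i,b}|c_{aib}|^2$. Then

$$L(\sigma)=\sum_a\|hs_a\|^2\le C_j\sum_{i,b}\|(w_i-\hat w_i)hs_b\|^2=C_jL(|w-\hat w|^2\sigma).$$

The $C_j$ depend on neither $h$ nor $L$. Choose $\eta$ so that $C_j\eta<1$ for all $j$ with $\hat w\notin Z_j$. Then $L(\sigma)>0$ would contradict (9). Thus every $hs_a$ is null, and the induction is complete. $\square$

When the equations have finitely many complex solutions, no localization is needed. Finite convergence in this situation is a theorem of Laurent [13]. Hua & Qu [8] obtained an effective bound under the hypothesis that there are no solutions at infinity. The following bound requires no such hypothesis.

**2.2. Corollary. (Finite varieties)**
*Consider the minimization of $f$ subject to $g_i=0$ and $c_l\ge0$ in $N$ variables, where $\deg g_i\le\delta$ and $\deg f,\deg c_l\le d$. If the $g_i$ have finitely many common complex zeros, then the moment relaxation given by* (3) *and $L(c_lp^2)\ge0$ is exact for*

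$$k\ge2(N+1)\delta+d+2.$$

*Proof.* By Proposition 2.1, each $\zeta\in V$ has a polynomial $\lambda_\zeta\in\mathcal P_e$ equal to $1$ at $\zeta$ and to $0$ on the rest of $V$. The polynomials $1-\sum_\zeta\lambda_\zeta$ and $(w_i-\zeta_i)\lambda_\zeta$ vanish on $V$. So do their real and imaginary parts, since $V=\bar V$. As $k\ge2e+3$, they are null by Proposition 1.2(i), applied with $e+1$ in place of $d$. Therefore

$$L(q)=\sum_{\zeta\in V}L(\lambda_\zeta)\,q(\zeta)\qquad(q\in\mathcal P_k).$$

For nonreal $\zeta$, the choice $q=\lambda_\zeta\bar\lambda_\zeta$ shows that $\lambda_\zeta$ is null, so its weight is zero. For real $\zeta$, the choices $q=\lambda_\zeta\bar\lambda_\zeta$ and $q=c_l\lambda_\zeta\bar\lambda_\zeta$ give $L(\lambda_\zeta)\ge0$ and $L(\lambda_\zeta)c_l(\zeta)\ge0$. Thus $L(f)$ is a convex combination of values of $f$ at feasible points. $\square$

## 3 Finite termination of branch and bound

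We return to (1) and make Theorem 1.1 uniform over the box.

**3.1. Theorem.** *Suppose that* (7) *holds at every global minimizer of* (1)*, and that $k$ satisfies* (8)*. Then there is an $\varepsilon>0$ such that every box $B\subseteq[u,v]$ of width at most $\varepsilon$ satisfies*

$$\ell_k(B)>f^*+\varepsilon\qquad\text{or}\qquad L(f)=f^*\ \text{ for all }L\in\mathcal L_k(B).$$

*Proof.* Otherwise there are boxes $B_j$ of width at most $1/j$ and functionals $L_j,L_j'\in\mathcal L_k(B_j)$ with $L_j(f)\le f^*+2/j$ and $L_j'(f)\ne f^*$. Passing to a subsequence, we may assume that the boxes converge to a point $\hat x$, and that $L_j\to L$ as in Lemma 1.3. By (10),

$$F(\hat x)=L(F)=0,\qquad f(\hat x)=L(f)\le f^*.$$

So $\hat x$ is a global minimizer, and by (7) it is a Kuhn–Tucker point. Theorem 1.1 now gives $L_j'(f)=f^*$ for large $j$, a contradiction. $\square$

Consider two procedures. Both start from $[u,v]$, keep the order $k$ fixed, and bisect boxes at the midpoint of a longest edge.

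*Verification.* A feasible point $\hat x$ is given. Discard a box if $\ell_k(B)\ge f(\hat x)$, and bisect it otherwise. Stop when no box remains.

*Evaluation.* Upper bounds $U_j\ge f^*$ are given. In round $j$, discard the boxes with $\ell_k(B)>U_j$. If $L(f)$ has one common value for all functionals of all remaining boxes, stop and return it. (This is checked by also maximizing in (5).) Otherwise bisect all remaining boxes.

**3.2. Corollary.** *Under the hypotheses of Theorem 3.1:*

*(i) Verification stops after finitely many steps if and only if $\hat x$ is a global minimizer.*

*(ii) If $U_j\to f^*$, evaluation stops after finitely many rounds and returns $f^*$.*

*Proof.* (i) Stopping implies optimality by (6). If $\hat x$ is optimal, Theorem 3.1 shows that only boxes wider than $\varepsilon$ are bisected. Only finitely many such boxes are generated.

(ii) A box containing a global minimizer is never discarded, and it has a functional with $L(f)=f^*$. Hence no other value can be returned. Eventually all widths are at most $\varepsilon$ and $U_j\le f^*+\varepsilon$. Then the stopping test succeeds by Theorem 3.1. $\square$

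For verification, the constraint qualification can be removed by an augmentation of the objective. We need the effective Łojasiewicz inequality of Basu & Mohammad-Nezhad [1]. Let $S\subseteq\mathbb R^n$ be compact and defined by polynomial inequalities of degree at most $D\ge2$. Let $p,q$ be polynomials of degree at most $D$ such that $q$ vanishes at every zero of $p$ in $S$. Then $|q|^\nu\le C|p|$ on $S$, for some constant $C$ and some $\nu\le(8D)^{2(n+7)}$.

Let $\hat x$ be feasible, and scale $f$ so that $|f-f(\hat x)|<1$ on $[u,v]$. Let $s$ be the least integer with $3^s\ge(16d)^{2(n+7)}$. For $\beta>0$, consider

$$\begin{array}{ll}\min&t_s+\beta|F(x)|^2\\ \text{s.t.}&t_0=f(x)-f(\hat x),\quad t_j=t_{j-1}^3\quad(1\le j\le s),\\ &u\le x\le v,\quad-1\le t_j\le1\quad(0\le j\le s).\end{array}\tag{16}$$

The point $(\hat x,0)$ is feasible, with objective value zero.

**3.3. Theorem. (Finite verification without constraint qualification)**
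*Let*

$$k=(n+2s+6)(2d+2)=O(nd\log d).$$

*If $\hat x$ is a global minimizer of* (1)*, then for every sufficiently large $\beta$, verification of $(\hat x,0)$ in* (16) *at order $k$ stops after finitely many steps. Conversely, if it stops for some $\beta>0$, then $\hat x$ is a global minimizer of* (1)*.*

*Proof.* At feasible points of (16), the objective equals

$$(f(x)-f(\hat x))^{3^s}+\beta|F(x)|^2.\tag{17}$$

If verification stops, (17) is nonnegative on $[u,v]$. The exponent is odd, so $f(x)\ge f(\hat x)$ whenever $F(x)=0$.

Now let $\hat x$ be a global minimizer. On $S=\{x\in[u,v]\mid f(x)\le f(\hat x)\}$, every zero of $|F|^2$ is a zero of $f-f(\hat x)$. Apply the Łojasiewicz inequality with $D=2d$. Since $|f-f(\hat x)|<1$ and $3^s\ge\nu$, it shows that (17) is nonnegative on $S$ for all large $\beta$. Off $S$, (17) is positive. Thus $(\hat x,0)$ solves (16).

At every feasible point of (16), all $t_j$ lie strictly between their bounds, and the Jacobian of the equations with respect to $t$ is unit triangular. So (7) holds. The program has $n+s+1$ variables, $s+1$ equations and degree at most $2d$, and Corollary 3.2(i) applies. $\square$

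Interleaving the runs for $\beta=1,2,4,\dots$ removes the need to know $\beta$. The resulting procedure confirms every global minimizer of every program (1) in finitely many steps, at an order depending only on $n$ and $d$.

## 4 Necessity of the hypotheses

Narrowing the box makes Neumaier's test succeed at a strong local minimizer without increasing its cost. One might hope that narrowing likewise permits an order independent of $n$ in general. It does not.

**4.1. Theorem. (Linear order is necessary)**
*For every even $n\ge8$ there is a program* (1) *with $r=0$, $d=5$ and a unique global minimizer, such that the following holds for $3\le k<n/2$. Every finite cover of $[u,v]$ by subboxes contains a box with $\ell_k(B)<f^*$.*

We use the knapsack functional of Grigoriev [7], written in $\pm1$ variables. For odd $\nu\ge3$ and $0<\tau<1$, there is a linear functional $\Gamma$ on $\mathbb R[\xi_1,\dots,\xi_\nu]/(\xi_i^2-1)$ such that $\Gamma(1)=1$ and

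$$\Gamma(p^2)\ge0\quad(2\deg p<\nu),\qquad\Gamma\Big(\big(\textstyle\sum_i\xi_i-\tau\big)q\Big)=0\quad(\deg q<\nu).\tag{18}$$

*Proof.* Put $\nu=n-1$ and use the linear coordinates $t=x_n$ and $s_i=2x_i-t$ for $1\le i\le\nu$. All sums below run over $1\le i\le\nu$. Define

$$\phi_0=\sum s_i-t^2,\qquad\phi_i=s_i^2-t^2,$$

$$f=\phi_0^2+\sum\phi_i^2+t\sum s_i\phi_i-2t^3\phi_0-\tfrac25t^5.$$

Since $\nu$ is odd, the quartic form $\sum\phi_i^2+(\sum s_i)^4$ vanishes only at the origin. It is therefore at least $c|x|^4$ for some $c>0$. Near the origin,

$$\Big(\sum s_i\Big)^4\le8\phi_0^4+8t^8\le\tfrac12\phi_0^2+8t^8,\qquad|2t^3\phi_0|\le\tfrac12\phi_0^2+2t^6.$$

Hence $f\ge c|x|^4-O(|x|^5)$. For small $\alpha>0$, the origin is the unique global minimizer on $[u,v]=[-\alpha,\alpha]^n$, and $f^*=0$. Differentiation in the coordinates $(s,t)$ gives

$$\frac{\partial f}{\partial s_i}=2\phi_0+(4s_i+3t)\phi_i,\qquad\frac{\partial f}{\partial t}=\sum(s_i-4t)\phi_i-(4t+8t^2)\phi_0.\tag{19}$$

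In any finite cover, some box $B$ contains $(\tau,\dots,\tau)$ for arbitrarily small $\tau>0$. Being closed, it contains $[0,\tau]^n$ for some $\tau\in(0,1)$. Define $L$ by substituting $s_i=\tau\xi_i$, $t=\tau$, $\kappa=1$ and applying $\Gamma$.

The substitution sends $\phi_i$ to zero for $i\ge1$, and $\phi_0$ to $\tau(\sum\xi_i-\tau)$. Since $2k<\nu$, (18) and (19) show that $L$ satisfies (3).

Each polynomial $(x_i-a_i)(b_i-x_i)$ becomes a nonnegative function of at most one sign $\xi_i$. Such a function is the square of an affine one, so (4) holds too. Finally,

$$L(f)=-\tfrac25\tau^5<0.\qquad\square$$

For these programs, order $7n+28$ suffices by Corollary 3.2. At fixed degree $d\ge5$, the dependence of (8) on $n$ is thus optimal up to a constant factor.

The next example adapts the sign pattern behind the non-archimedean quadratic module of Jacobi & Prestel [9].

**4.2. Proposition. (Subdivision is necessary)**
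*For every $k\ge2$ there is an $\alpha\in(0,1)$ such that the program*

$$\min\ (x_3+x_1x_2)^2\quad\text{s.t.}\quad x\in[\alpha,1]^3$$

*has $\ell_k([\alpha,1]^3)\le0<f^*$.*

*Proof.* Define a functional on $\mathbb R[\xi_1,\xi_2]$ by

$$\Lambda(\xi_1^i\xi_2^j)=(-1)^{ij}M^{i^2+j^2}.$$

For $c\in\{1,\xi_1,\xi_2,-\xi_1\xi_2\}$, the matrix of $p\mapsto\Lambda(cp^2)$ in the monomial basis has a positive diagonal. After scaling the diagonal to one, the entry for distinct exponent vectors $\gamma,\gamma'$ has absolute value $M^{-|\gamma-\gamma'|^2}$. For large $M$, all four forms are therefore positive definite on polynomials of degree at most $2k$.

Put $\alpha=\tau^3$. Define $L$ by substituting $x=(\tau\xi_1,\tau\xi_2,-\tau^2\xi_1\xi_2)$ and $\kappa=1$, and applying $\Lambda$. The substitution annihilates $f$ and $\nabla f$, so (3) holds and $L(f)=0$.

Divide the three polynomials $(x_i-\alpha)(1-x_i)$ by $\tau$, $\tau$ and $\tau^2$, respectively. As $\tau\to0$, they tend to $\xi_1$, $\xi_2$ and $-\xi_1\xi_2$. Hence (4) holds for small $\tau$. $\square$

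**4.3. Remark.** Condition (7) cannot be dropped from Theorem 1.1, which is why Theorem 3.3 needs a reformulation. Let $f(x_1,x_2,x_3)$ be the Motzkin form, which is nonnegative but not a sum of squares, and let $F=x_4^2$ on $[-1,1]^4$. The origin is a global minimizer and a Kuhn–Tucker point. Equations (2) hold identically for $x_4=0$, $\kappa=0$, $z=1$.

The sums of squares of degree at most $2k$ form a closed cone. So for each $k\ge3$ there is a normalized functional in $x_1,x_2,x_3$ that is positive on nonzero squares and negative on $f$. Scaling these variables toward zero makes it satisfy (4) for any given box with the origin in its interior. Thus $\ell_k(B)<0$ for every such box, at every order.
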